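\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\str}{\mathsf{str}}
\newcommand{\ax}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Size of Rewritings for Fuzzy Queries\\ over Fuzzy DL-Lite Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

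\begin{abstract}
Queries over fuzzy DL-Lite ontologies can be answered by rewriting, and Pasi and Pe\~naloza
asked whether the more compact rewritings of the classical setting can be adapted as well. We
give two tight bounds in the size $n$ of the TBox and the query. They hold for every
continuous t-norm other than the G\"odel t-norm, over consistent ontologies and witnessed
models. First, a rewriting of a threshold query that only compares the stored degrees with
constants needs $n^{\Theta(\sqrt n)}$ different constants in the worst case, whatever its
language. This size is attained by a translation into classical DL-Lite$_R$, and by
nonrecursive Datalog with two auxiliary individuals; under the G\"odel t-norm both are
polynomial. Second, a nonrecursive rewriting of a degree query that uses no individual names,
but may combine degrees through arbitrary monotone binary functions, needs size
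$2^{\Theta(n)}$ in the worst case. This lower bound holds for crisp TBoxes without role
inclusions, and for queries whose G\"odel rewriting has twelve atoms.
\end{abstract}

\section{Introduction}

The description logics of the DL-Lite family \cite{dllite} are designed so that background
knowledge can be compiled into a query. The result, called a rewriting, is evaluated directly
over the data. Its existence guarantees a low data complexity, but its usefulness depends on
its size.

Consider a letting agency whose ontology states, to degree $0.9$, that flats near a park are
quiet. A client asks for flats that are quiet to degree at least $0.72$. Under the G\"odel
t-norm, a rewriting must also retrieve the flats that are near a park to degree $0.72$. Under
the product t-norm it must use the threshold $0.8$, which appears neither in the ontology nor
in the query. One may wonder how many such thresholds can be needed. If the client instead
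bounds the \emph{combined} degree of being quiet and being cheap, then the rewriting has to
compute with the degrees, and one may wonder how many operations this takes.

Query answering in fuzzy DL-Lite goes back to Straccia \cite{Str06} and Pan et al.\
\cite{Pan07}, and was studied under the G\"odel t-norm by Mailis and Turhan \cite{MT14}.
For finitely many degrees there is a reduction to classical reasoning, which uses one
predicate for each cut of a fuzzy relation \cite{Str04,BMPT16}. Pasi and Pe\~naloza
\cite{PP} allowed graded TBoxes and non-idempotent t-norms over $[0,1]$. They showed that
threshold queries can be rewritten by a variant of \textsf{PerfectRef}, whose output may be
exponential. They considered a direct reduction to classical query answering unlikely, and asked
whether more compact methods, like the Datalog rewriting of Gottlob and Schwentick
\cite{GS12}, can be adapted. They also observed that their method does not extend to degree
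queries for non-idempotent t-norms.

The classical situation is well understood. Nonrecursive Datalog rewritings are polynomial if
two auxiliary individuals are available \cite{GS12,price}. Otherwise, lower bounds of the form
$2^{n^\varepsilon}$, with $\varepsilon<1$, follow from monotone circuit complexity
\cite{KKPZ12,BKKPZ18}. These bounds use role inclusions; without them, polynomial rewritings
exist \cite{KKZ11}. For computations with weights, exponential lower bounds are known for
circuits over $\max$ and $+$ \cite{JS82,Juk15,Kor21}, recently also with scalar
multiplication \cite{HS26}. They do not suffice for fuzzy query languages, which offer
further connectives: adding $\min$ alone can make such circuits exponentially smaller
\cite{JS20}. Arbitrary monotone gates are covered by the bounds of Pudl\'ak \cite{Pud97} and
of Haken and Cook \cite{HC99}, which are again of the form $2^{n^\varepsilon}$.

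In this paper we determine the worst-case size of two kinds of rewritings for every
non-idempotent continuous t-norm. Throughout, ontologies are consistent, models are
witnessed, and a degree counts as one symbol. We start with threshold queries, and with
rewritings that, like the one in \cite{PP}, only compare degrees with constants. We show that
$n^{\Omega(\sqrt n)}$ different constants may be needed, already for tree-shaped queries.
The rewriting language plays no role in the proof, so the polynomial Datalog rewriting has no
counterpart of this kind. The bound is tight: there is always a translation into classical
DL-Lite$_R$ of size $n^{O(\sqrt n)}$.

We then turn to degree queries, and allow every monotone binary function as a connective.
This includes all t-norms, t-conorms, weighted means, monotone hedges, and threshold tests.
Nonrecursive rewritings without individual names then need size $2^{\Theta(n)}$. In
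contrast to the classical bounds, the exponent is optimal and no role inclusions are used.
The proof rests on a circuit lower bound, given in the appendix, which exploits that one
rewriting has to work for degrees of every precision.

\section{Preliminaries}

We follow \cite{PP}, and fix a continuous \emph{t-norm} $\otimes$; that is, a continuous,
commutative, associative, and monotone operation on $[0,1]$ with neutral element $1$. The
only idempotent one is the G\"odel t-norm $\min$. All others behave somewhere like addition.

\begin{lemma}\label{lem:h}
If $\otimes$ is not the G\"odel t-norm, then there is a continuous, strictly decreasing
function $h\colon[0,1]\to(0,1]$ such that $h(x)\otimes h(y)=h(x+y)$ whenever $x+y\le1$.
\end{lemma}
\begin{proof}
Take $h(x)=2^{-x}$ for the product, and $h(x)=1-x/2$ for the \L ukasiewicz t-norm. Any other
continuous t-norm except $\min$ is order-isomorphic to one of these on some non-degenerate
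interval \cite{MS57}, and we compose with the isomorphism.
\end{proof}

A \emph{basic role} $Q$ is a role name $P$ or its inverse $P^-$, and a \emph{basic concept}
$B$ is a concept name $A$ or has the form $\exists Q$. A \emph{TBox} $\Tmc$ is a finite set
of \emph{positive} axioms $\ax{X\sqsubseteq Y}{d}$ and \emph{negative} axioms
$\ax{X\sqsubseteq\neg Y}{d}$, where $X,Y$ are both basic concepts or both basic roles, and
$d\in[0,1]$. An \emph{ABox} $\Amc$ is a finite non-empty set of assertions $\ax{A(a)}{d}$ and
$\ax{P(a,b)}{d}$. An \emph{ontology} is a pair $\Omc=(\Tmc,\Amc)$. Axioms and assertions of
degree $1$ are called \emph{crisp}, and are written without their degree.

An interpretation $\Imc$ maps individuals to elements of its domain, and concept and role
names to unary and binary functions into $[0,1]$. We set
$(P^-)^\Imc(x,y)=P^\Imc(y,x)$ and $(\exists Q)^\Imc(x)=\sup_y Q^\Imc(x,y)$. The positive
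axiom above holds if $X^\Imc\otimes d\le Y^\Imc$ everywhere, and the negative one if
$X^\Imc\otimes d\otimes Y^\Imc=0$ everywhere; this is equivalent to the usual definition
through the residuum. An assertion holds if its atom has degree at least $d$. A \emph{model}
satisfies all axioms and assertions, and is \emph{witnessed}: the suprema that define
$(\exists Q)^\Imc$ are attained.\footnote{This assumption is also used in \cite{PP}, when
the canonical interpretation is mapped into an arbitrary model.} An ontology is
\emph{consistent} if it has a model. We write $\Dmc$ for the ABox seen as a database: its
domain consists of the individuals of $\Amc$, and every fact has the largest degree asserted
for it, or $0$ if there is none.

\begin{definition}[queries]
A \emph{conjunctive query} (CQ) $q(\vx)$ is a finite set of atoms $A(y)$ and $P(y,z)$ over
variables. The variables outside $\vx$ are \emph{existential}. A \emph{match} for a tuple
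$\va$ of individuals maps the variables into an interpretation, and sends $\vx$ to $\va$.
Its degree is the $\otimes$-product of the degrees of the atoms. The \emph{degree query}
$q(\va)\ge d$ holds if the supremum of the degrees of all matches is at least $d$.

A \emph{threshold query} (TQ) has atoms $\alpha\ge d_\alpha$ with $d_\alpha\in(0,1]$. It holds
if some match \emph{satisfies} it; that is, gives every $\alpha$ degree at least $d_\alpha$.
In both cases, a tuple of individuals from the ABox is a \emph{certain answer} if the query
holds for it in all models.
\end{definition}

The \emph{size} $n$ of $(\Tmc,q)$ is the number of axioms plus the number of atoms. We only
consider the concept and role names that occur in $\Tmc$ or $q$. Hence there are at most
$2n$ variables, $4n$ basic roles, and $4n$ basic concepts. The size of a rewriting is its
number of symbols, where names, degrees, and connectives count as one symbol each.

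\begin{definition}[cut rewriting]
For a finite set $\Theta\subseteq(0,1]$, the classical ABox $\Amc_\Theta$ contains
$A_\theta(a)$ if $A^\Dmc(a)\ge\theta$, and $P_\theta(a,b)$ if $P^\Dmc(a,b)\ge\theta$, for all
$\theta\in\Theta$. A \emph{cut rewriting} of a TQ $q$ w.r.t.\ $\Tmc$, with \emph{thresholds}
$\Theta$, is a query in any language that receives only $\Amc_\Theta$ and the set of
individuals of $\Amc$, and returns the certain answers to $q$ whenever $(\Tmc,\Amc)$ is
consistent.
\end{definition}

The unions of TQs produced in \cite{PP} are cut rewritings. So are all rewritings into
first-order logic or Datalog over threshold atoms, with or without recursion, negation, and
auxiliary individuals, and all classical ontology-mediated queries over the cuts. In each
case $\Theta$ is the set of thresholds mentioned, so the size is at least $|\Theta|$. Our
second kind of rewriting can compute with degrees.

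\begin{definition}[monotone rewriting]
A \emph{connective} is any function $[0,1]^2\to[0,1]$ that is non-decreasing in both
arguments. \emph{Formulas} are built from atoms, equalities and inequalities between
variables, and numbers in $[0,1]$, using connectives and the quantifiers $\sup$ and $\inf$.
A \emph{monotone program} is a sequence of definitions $G_i(\vx_i):=\varphi_i$, where
$\varphi_i$ may use concept names, role names, and the $G_j$ with $j<i$. It is evaluated over
$\Dmc$, and its last predicate $G$ is the output. It is a \emph{monotone rewriting} of
$q(\vx)\ge d$ w.r.t.\ $\Tmc$ if, whenever $(\Tmc,\Amc)$ is consistent, the certain answers are
the tuples $\va$ with $G(\va)\ge d$.
\end{definition}

Note that connectives need not be continuous or computable, and that a monotone rewriting has
to be correct for only one value of $d$.

\section{The Canonical Interpretation}

We need an explicit form of the canonical interpretation from \cite{PP}. Consider the graph
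that has an arc $X\to Y$ labelled $d$ for each positive axiom $\ax{X\sqsubseteq Y}{d}$. A role
inclusion $\ax{Q\sqsubseteq Q'}{d}$ also contributes the arcs $Q^-\to Q'^-$,
$\exists Q\to\exists Q'$, and $\exists Q^-\to\exists Q'^-$ with the same label. Let
$\iota(X,Y)$ be the largest $\otimes$-product of the labels on a path from $X$ to $Y$, where
the empty path gives $1$, and let $\iota(X,Y)=0$ if there is no path. The maximum exists
because deleting a cycle does not decrease the product. We call these numbers
\emph{factors}. There are at most $32n^2$ of them, and
\begin{equation}\label{eq:tri}
\iota(X,Y)\otimes\iota(Y,Z)\le\iota(X,Z),\qquad
\iota(Q,Q')=\iota(Q^-,Q'^-)\le\iota(\exists Q,\exists Q').
\end{equation}

The domain of the \emph{canonical interpretation} $\Cmc$ consists of the words
$aQ_1\cdots Q_\ell$, where $a$ is an individual of $\Amc$ and the $Q_j$ are basic roles. We
call $\ell\ge0$ the \emph{depth} of the word, and $w$ the \emph{parent} of $wQ$. Words of
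positive depth are \emph{anonymous}, and have a \emph{strength} $\str$. We define
\begin{align*}
\str(aQ)&=\max_B B^\Dmc(a)\otimes\iota(B,\exists Q), &
\str(wQQ')&=\str(wQ)\otimes\iota(\exists Q^-,\exists Q'),\\
A^\Cmc(a)&=\max_B B^\Dmc(a)\otimes\iota(B,A), &
A^\Cmc(wQ)&=\str(wQ)\otimes\iota(\exists Q^-,A),\\
Q'^{\,\Cmc}(a,b)&=\max_Q Q^\Dmc(a,b)\otimes\iota(Q,Q'), &
Q'^{\,\Cmc}(w,wQ)&=\str(wQ)\otimes\iota(Q,Q').
\end{align*}
Since $Q'$ may be an inverse role, this also fixes the degrees of the pairs $(wQ,w)$. All
other pairs have degree $0$.

\begin{proposition}\label{prop:can}
If $\Omc$ is consistent, then $\Cmc$ is a model of $\Omc$, and the certain answers to TQs and
to degree queries are their answers in $\Cmc$. The same answers are obtained in every model
of $\Omc$ that arises from $\Cmc$ by removing anonymous elements and lowering degrees.
\end{proposition}
\begin{proof}
The two formulas for $A^\Cmc$ remain valid with $\exists Q'$ in place of $A$. Indeed, at an
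element $w$ the child $wQ'$ provides exactly the stated value, and by \eqref{eq:tri} no other
neighbour provides more. Using \eqref{eq:tri} again, $\Cmc$ is a witnessed model of $\Amc$
and of the positive axioms.

Let $\Imc$ be a model of $\Omc$. Put $\psi(a)=a^\Imc$, and let $\psi(wQ)$ be an element at
which $(\exists Q)^\Imc(\psi(w))$ is attained. Since $X^\Imc\otimes\iota(X,Y)\le Y^\Imc$,
induction on the depth yields $Q^\Imc(\psi(w),\psi(wQ))\ge\str(wQ)$. It follows that $\psi$
does not decrease the degree of any basic concept or role. Hence $\Cmc$ inherits the negative
axioms from $\Imc$, and every answer in $\Cmc$ is an answer in $\Imc$. For the last claim, a
model of the stated form has all the certain answers, and no more answers than $\Cmc$.
\end{proof}

We will move parts of a query within the anonymous part of $\Cmc$, in the manner of the tree
witnesses of \cite{KKZ12}. Two variables are \emph{adjacent} if they share an atom. Let $Y$
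be a non-empty connected set of existential variables, and let $\partial Y$ be the set of its
neighbours outside $Y$. An atom \emph{touches} $Y$ if it contains a variable of $Y$.

\begin{definition}[placement]
A \emph{$Q$-placement} of $Y$ is a map $p$ that sends $Y$ to words of basic roles starting
with $Q$, and sends $\partial Y$ to the empty word. \emph{Attaching} $p$ at an element $w$ of
$\Cmc$ yields the map $y\mapsto w\,p(y)$.
\end{definition}

When $p$ is attached at $w$, an atom $\alpha$ that touches $Y$ gets the degree
\begin{equation}\label{eq:place}
\str(wQ)\otimes c(p,\alpha),
\end{equation}
where $c(p,\alpha)$ depends neither on $w$ nor on the ABox. For a role atom whose ends are not
parent and child, $c(p,\alpha)=0$. Otherwise, let $Q_1\cdots Q_j$ be the longest word that $p$
assigns to a variable of $\alpha$. Then $c(p,\alpha)$ is the product of the $j-1$ factors
$\iota(\exists Q_{i}^-,\exists Q_{i+1})$ and a last factor, which has the form
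$\iota(\exists Q_j^-,A)$ or $\iota(Q_j,Q')$.

\section{Rewriting Threshold Queries through Cuts}\label{sec:upper}

In this section $\otimes$ is any continuous t-norm, $q$ is a TQ, and $(\Tmc,\Amc)$ is
consistent. Let $\Theta\subseteq(0,1]$ be finite and contain the thresholds of $q$. Following
the approach of \cite{Str04,BMPT16}, we write $(P^-)_\theta=(P_\theta)^-$ and
$(\exists Q)_\theta=\exists Q_\theta$, and define the classical DL-Lite$_R$ TBox
\[
\Tmc_\Theta=\{X_\theta\sqsubseteq Y_{\theta'}\mid
 \theta,\theta'\in\Theta,\ \theta\otimes\iota(X,Y)\ge\theta'\}.
\]
The classical CQ $\widehat q$ replaces $A(y)\ge d$ by $A_d(y)$, and $P(y,z)\ge d$ by
$P_d(y,z)$. This translation is sound for every $\Theta$: the cuts of $\Cmc$ form a model of
$(\Tmc_\Theta,\Amc_\Theta)$, so every certain answer to $\widehat q$ is an answer to $q$ in
$\Cmc$. The difficulty is to find a small $\Theta$ that makes it complete for all ABoxes.

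For $0<\theta\le c$, let $c\backslash\theta$ be the least $x$ with $x\otimes c\ge\theta$. It
exists by continuity, and is at least $\theta$. Consider a match into $\Cmc$ that satisfies
$q$, and an atom $\alpha$ whose deepest element has depth $\ell$. Unfolding the definition of
$\Cmc$ expresses the degree of $\alpha$ as
\[
d_0\otimes c_1\otimes\dots\otimes c_{\ell+1},
\]
where $d_0$ is the degree of a basic concept or role in $\Dmc$ and the $c_j$ are factors. The
\emph{demands} of $\alpha$ are the numbers $\theta_{\ell+1}=d_\alpha$ and
$\theta_{j-1}=c_j\backslash\theta_j$ for $j=\ell+1,\dots,1$. By backward induction they are
defined and satisfy $d_0\otimes c_1\otimes\dots\otimes c_j\ge\theta_j$. In particular,
$d_0\ge\theta_0$.

\begin{example}
Suppose that $\mathsf{Quiet}(x)\ge0.72$ is satisfied through an assertion on
$\mathsf{NearPark}$ and the axiom $\ax{\mathsf{NearPark}\sqsubseteq\mathsf{Quiet}}{0.9}$.
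Under the product t-norm the demands are $0.72$ and $0.9\backslash0.72=0.8$. Under the G\"odel
t-norm, $c\backslash\theta=\theta$ whenever it is defined, and both demands are $0.72$.
\end{example}

\begin{lemma}\label{lem:demands}
If a match for $\va$ into $\Cmc$ satisfies $q$ and has all its demands in $\Theta$, then $\va$
is a certain answer to $\widehat q$ over $(\Tmc_\Theta,\Amc_\Theta)$.
\end{lemma}
\begin{proof}
Let $\pi$ be the match, and let $\Jmc$ be a classical model of $(\Tmc_\Theta,\Amc_\Theta)$.
Put $\psi(a)=a^\Jmc$. Let $\psi(wQ)$ be a $Q_\theta$-successor of $\psi(w)$ for the largest
$\theta\in\Theta$ for which there is one, and an arbitrary element if there is none. Since
$\Tmc_\Theta$ contains $Q_\theta\sqsubseteq Q_{\theta'}$ for $\theta\ge\theta'$, we have
$(\psi(w),\psi(wQ))\in Q_\theta^\Jmc$ whenever $\psi(w)\in(\exists Q_\theta)^\Jmc$.

Consider an atom $\alpha$ with deepest element $aQ_1\cdots Q_\ell$. Each of its factors has the
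form $c_j=\iota(X,Y)$. As $\theta_{j-1}\otimes c_j\ge\theta_j$, the axiom
$X_{\theta_{j-1}}\sqsubseteq Y_{\theta_j}$ belongs to $\Tmc_\Theta$. As $d_0\ge\theta_0$, the
ABox $\Amc_\Theta$ provides the premise of the first of these axioms. Applying them in turn,
we see that $\psi$ maps the $j$-th edge of the branch into $(Q_j)_{\theta_j}$, for
$j=1,\dots,\ell$. The last axiom then yields the atom of $\widehat q$ that corresponds to
$\alpha$. Thus $\psi\circ\pi$ satisfies $\widehat q$ in $\Jmc$.
\end{proof}

A match may reach a depth linear in $n$, so collecting the demands of all matches gives an
exponential set. However, a deep match must cross one of the first $O(\sqrt n)$ levels with
few variables, as in the level argument for planar separators \cite{LT79}. Below that level
we can use a placement that was chosen in advance.

\begin{lemma}\label{lem:few}
There is a set $\Theta$ of size $n^{O(\sqrt n)}$, depending only on $\otimes$, $\Tmc$, and
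$q$, such that the following holds for every ABox. If some match for $\va$ into $\Cmc$
satisfies $q$, then so does a match for $\va$ that has all its demands in $\Theta$.
\end{lemma}
\begin{proof}
Let $r=\lceil\sqrt{2n}\,\rceil$. A non-empty connected set $Y$ of existential variables is
\emph{narrow} if $|\partial Y|\le r$. A connected set is determined by $\partial Y$ and any one
of its elements, so there are at most $2n(2n+1)^r$ narrow sets.

The \emph{price} of a $Q$-placement $p$ of $Y$ is the least $x$ such that
$x\otimes c(p,\alpha)\ge d_\alpha$ for all atoms $\alpha$ touching $Y$, or $\infty$ if there
is no such $x$. By \eqref{eq:place}, attaching $p$ at $w$ satisfies these atoms iff
$\str(wQ)$ is at least the price of $p$.

Suppose that $p$ has finite price. Then adjacent variables are sent to a parent and a child.
Thus $p(Y)$ has a shortest word $u$, and all its other words extend $u$ by fewer than $2n$
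letters. If $\partial Y\ne\emptyset$, then $u=Q$. If $\partial Y=\emptyset$ and
$u=u_1Q'u_2Q'u_3$, we replace this prefix by $u_1Q'u_3$ in all the words. This only removes
factors from the $c(p,\alpha)$, and does not raise the price. Hence it suffices to consider
the finitely many placements whose words have length at most $6n$. For each narrow $Y$ and
each $Q$ that admit a placement of finite price, fix a cheapest one $p_{Y,Q}$ within this
length bound.

Let $\Theta_0$ contain the thresholds of $q$. For each $p_{Y,Q}$ and each $\alpha$ touching
$Y$, it also contains the at most $6n$ numbers obtained from $d_\alpha$ by successively
applying $c\backslash\cdot$ for the factors $c$ of $c(p_{Y,Q},\alpha)$, from last to first.
Define
\[
\Theta_{i+1}=\Theta_i\cup\{c\backslash\theta\mid \theta\in\Theta_i,\ c\ge\theta
\text{ is a factor}\},\qquad \Theta=\Theta_r .
\]
Then $|\Theta|\le|\Theta_0|\,(32n^2+1)^r=n^{O(\sqrt n)}$.

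Now let $\pi$ be a match that satisfies $q$. A \emph{block} at an anonymous element $wQ$ is a
connected component $Y$ of the set of variables that $\pi$ maps to words with prefix $wQ$. All
atoms have positive degree. Therefore, if $y\in Y$ is adjacent to $y'\in\partial Y$, then
$\pi(y)=wQ$ and $\pi(y')=w$. In particular, $\pi$ acts on $Y\cup\partial Y$ as a
$Q$-placement attached at $w$. Two blocks that share a variable lie on the same branch, so
one contains the other. Two disjoint blocks cannot contain adjacent variables $y,y'$, since
each of $\pi(y),\pi(y')$ would be the parent of the other.

A variable mapped to depth at least $r$ belongs to blocks $Y_1,\dots,Y_r$ at the depths
$1,\dots,r$. The sets $\partial Y_j$ are mapped to different elements, and hence are pairwise
disjoint. Since there are at most $r^2$ variables, some $Y_j$ is narrow.

Consider the inclusion-maximal sets among the narrow blocks at depth at most $r$. They are
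pairwise disjoint and non-adjacent, and they cover all variables mapped to depth at least $r$.
For each such $Y$, choose $wQ$ of depth at most $r$ at which $Y$ is a block, and redefine
$\pi$ on $Y$ by attaching $p_{Y,Q}$ at $w$. The price does not increase, so the new match
satisfies $q$. If an atom $\alpha$ touches one of these sets $Y$, then its list of factors
consists of at most $r$ factors from $\str(wQ)$, followed by those of $c(p_{Y,Q},\alpha)$.
Every other atom lies at depth less than $r$, and has at most $r$ factors. In both cases
all demands belong to $\Theta_r$.
\end{proof}

Soundness, Proposition~\ref{prop:can}, and the two lemmas yield the following result. For the
G\"odel t-norm, where the reduction is essentially the known one \cite{Str04,BMPT16},
Lemma~\ref{lem:few} is not needed because every demand is a threshold of $q$.

\begin{theorem}\label{thm:upper}
For every continuous t-norm, and every TBox $\Tmc$ and TQ $q$ of total size $n$, there is a
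set $\Theta$ such that $\Theta$ and $\Tmc_\Theta$ have size $n^{O(\sqrt n)}$ and, whenever
$(\Tmc,\Amc)$ is consistent, the certain answers to $q$ over $(\Tmc,\Amc)$ are those to
$\widehat q$ over $(\Tmc_\Theta,\Amc_\Theta)$. For the G\"odel t-norm, the thresholds of $q$
suffice.
\end{theorem}

Every classical DL-Lite$_R$ TBox and CQ have a nonrecursive Datalog rewriting of polynomial
size, which uses equality and two distinct auxiliary individuals \cite{GS12,price}. We apply
this result to $(\Tmc_\Theta,\widehat q)$.

\begin{corollary}\label{cor:datalog}
Every TQ has a cut rewriting of size $n^{O(\sqrt n)}$ in nonrecursive Datalog with equality
and two auxiliary individuals. For the G\"odel t-norm, the size is polynomial.
\end{corollary}

These are bounds on size. We make no claim about the time needed to find the cheapest
placements.

\section{Threshold Queries over Non-idempotent t-norms}\label{sec:lower}

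We now show that the bound $n^{O(\sqrt n)}$ cannot be improved for any other t-norm than the
G\"odel one. The idea is to let the crisp part of the data select one of $m^m$ branches in the
anonymous part of the model. Each branch weakens a single graded assertion by a different
amount, and so requires its own threshold.

Let $h$ be as in Lemma~\ref{lem:h}, let $m\ge2$, and put $\delta=1/(8m^m)$. For
$1\le i,k\le m$ and $1\le j\le2m$, the TBox $\Tmc_m$ contains the graded axioms
\[
\ax{A_{i-1}\sqsubseteq\exists P_{i,k}}{h(\delta\,k\,m^{i-1})}
\]
and the crisp axioms
\begin{gather*}
\exists P_{i,k}^-\sqsubseteq A_i,\qquad \exists P_{i,k}^-\sqsubseteq D_{2k},\qquad
P_{i,k}\sqsubseteq R,\\
D_j\sqsubseteq\exists S_j,\qquad \exists S_j^-\sqsubseteq D_{j-1},\qquad
S_j\sqsubseteq R,\qquad S_j\sqsubseteq W,\qquad S_j\sqsubseteq W^- .
\end{gather*}
Intuitively, option $k$ at level $i$ creates a side chain of length $2k$, which the query will
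measure against a path in the ABox. Let $R^\ell(y,z)$ abbreviate a path of $\ell$ atoms of the
role $R$ from $y$ to $z$ through fresh variables, and similarly for $W$. The TQ $q_m(y_0)$
contains, for $1\le i\le m$,
\[
R(y_{i-1},y_i),\quad A_i(y_i),\quad W^{2m}(y_i,z_i),\quad D_0(z_i),\quad
R^{2m+i}(u_i,z_i),\quad B_i(u_i),
\]
where every atom has the threshold $h(1/2)$. This query is tree-shaped, and $(\Tmc_m,q_m)$ has
size $O(m^2)$. For $\vk=(k_1,\dots,k_m)\in\{1,\dots,m\}^m$ and $t\in[0,1]$, let
\[
\Amc_{\vk,t}=\{\ax{A_0(a_0)}{t}\}\cup\{R(a_{j+1},a_j)\mid0\le j<2m\}\cup
\{B_i(a_{2m-2k_i})\mid1\le i\le m\},
\]
and let $\sigma(\vk)=\delta\sum_i k_i\,m^{i-1}$. The numbers $\sigma(\vk)$ lie in $(0,1/4]$.
They are pairwise distinct, because the $k_i-1$ are digits in base $m$.

\begin{lemma}\label{lem:branch}
The ontology $(\Tmc_m,\Amc_{\vk,t})$ is consistent, and $a_0$ is a certain answer to $q_m$
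over it iff $t\otimes h(\sigma(\vk))\ge h(1/2)$.
\end{lemma}
\begin{proof}
We extend the database $\Dmc$ to a finite model $\Imc$. Its \emph{trunk} elements of level
$i$, for $1\le i\le m$, are the words $w=a_0P_{1,l_1}\cdots P_{i,l_i}$. Such a word has the
value $t\otimes h(\delta\sum_{j\le i}l_j\,m^{j-1})$. Its \emph{side chain} consists of the
words $wS_{2l_i}S_{2l_i-1}\cdots S_j$ with $1\le j\le2l_i$, which have the same value as $w$.
The following facts hold to the degree given by the value of the word. The trunk element $w$
belongs to $A_i$ and $D_{2l_i}$, and its parent is linked to it by $P_{i,l_i}$ and $R$. A word
ending in $S_j$ belongs to $D_{j-1}$, and its parent is linked to it by $S_j$, $R$, $W$, and
$W^-$. All other new facts have degree $0$. Inspecting the axioms shows that $\Imc$ is a model
whose degrees do not exceed those of $\Cmc$. By Proposition~\ref{prop:can}, it provides the
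certain answers.

Consider a match for $a_0$ into $\Imc$ in which all atoms have positive degree. Every element
has at most one $R$-predecessor. Hence there is a tuple $(l_1,\dots,l_m)$ such that each $y_i$
is mapped to $a_0P_{1,l_1}\cdots P_{i,l_i}$. From this element, the role $W$ reaches only its
own side chain, whose last element is the only one in $D_0$. Thus $z_i$ is mapped to that
element, which has depth $i+2l_i$. Going back $2m+i$ steps along $R$, we find that $u_i$ is
mapped to $a_{2m-2l_i}$. The atom $B_i(u_i)$ now forces $l_i=k_i$. In particular, $A_m(y_m)$
has degree $t\otimes h(\sigma(\vk))$.

Conversely, for $l_i=k_i$ these assignments extend to a match: the $W$-path reaches the end of
the side chain in $2k_i$ steps, and spends the remaining even number of steps moving back and
forth. All its atoms have degree at least $t\otimes h(\sigma(\vk))$.
\end{proof}

\begin{theorem}\label{thm:lower}
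For every continuous t-norm other than the G\"odel t-norm, every cut rewriting of $q_m$
w.r.t.\ $\Tmc_m$ has at least $m^m$ thresholds. Hence the worst-case number of thresholds in a
cut rewriting, and the worst-case sizes of cut rewritings of the forms in
Theorem~\ref{thm:upper} and Corollary~\ref{cor:datalog}, are $n^{\Theta(\sqrt n)}$.
\end{theorem}
\begin{proof}
The $m^m$ numbers $\tau_\vk=h(1/2-\sigma(\vk))$ are distinct, and lie in the open interval
$(h(1/2),h(0))$. Each $t$ in this interval is $h(x)$ for some $x\in(0,1/2)$, and then
$t\otimes h(\sigma(\vk))=h(x+\sigma(\vk))$. By Lemma~\ref{lem:branch}, $a_0$ is a certain
answer over $\Amc_{\vk,t}$ iff $t\ge\tau_\vk$.

Suppose that some $\tau_\vk$ is missing from the finite set $\Theta$ of thresholds. Choose
rational numbers $t<\tau_\vk<t'$ in the interval such that $[t,t']\cap\Theta=\emptyset$. Then
$\Amc_{\vk,t}$ and $\Amc_{\vk,t'}$ have the same individuals and the same cuts, but different
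certain answers, which is impossible. The second claim follows by taking $m$ of order
$\sqrt n$.
\end{proof}

\section{Degree Queries over Non-idempotent t-norms}\label{sec:degree}

Theorem~\ref{thm:lower} does not apply to rewritings that compute with degrees. We now allow
such computations, and consider degree queries. An exponential upper bound follows by adding
degrees to the tree-witness rewriting of \cite{KKZ12}.

\begin{proposition}\label{prop:exp}
For every continuous t-norm, TBox, and CQ $q$, there is a monotone program of size $2^{O(n)}$
that is a rewriting of $q(\vx)\ge d$ for all $d$. Its only connectives are $\max$ and
$\otimes$.
\end{proposition}
\begin{proof}
We compute the degree of $q$ in $\Cmc$. The definitions of $A^\Cmc(a)$, $P^\Cmc(a,b)$, and
$\str(aQ)$ are formulas of size $O(n)$ over $\Dmc$. Fix the set $Z$ of existential variables
that are mapped to anonymous elements. On each connected component $Y$ of $Z$, a match of
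positive degree is a placement attached at an individual, and different components can be
placed independently. Let $k$ atoms touch $Y$, and let $c_{Y,Q}$ be the supremum, over all
$Q$-placements $p$ of $Y$, of the product of the $k$ numbers $c(p,\alpha)$. By
\eqref{eq:place} and continuity, the best contribution of these atoms is
\[
\sup_z\Big(\bigotimes_{y\in\partial Y}(y=z)\otimes
\max_Q\big(\underbrace{\str(zQ)\otimes\dots\otimes\str(zQ)}_{k}\otimes\,c_{Y,Q}\big)\Big).
\]
We take the product of these formulas and of the formulas for the atoms that do not touch $Z$,
and then the supremum over the existential variables outside $Z$. The result has polynomial
size. It remains to take the maximum over the at most $2^{2n}$ sets $Z$.
\end{proof}

To show that no choice of connectives does essentially better, we encode a weighted constraint
problem. There is a constant $\eta>0$ such that, for every large even $N$, some simple
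$3$-regular graph $(V,E)$ with $N$ vertices has at least $\eta|U|$ edges leaving each set $U$
of at most $N/2$ vertices \cite{Bol88}. Fix such a graph. An \emph{item} is a pair
$(e,\beta)$, where $e\in E$ and $\beta$ assigns a value in $\{0,1\}$ to both ends of $e$. Let
$I$ be the set of all $6N$ items. For $\xi\colon V\to\{0,1\}$ and $\vw\in\mathbb Z^I$, put
\[
S_\xi=\{(e,\xi|_e)\mid e\in E\},\qquad M(\vw)=\max_\xi\sum_{i\in S_\xi}w_i .
\]
A \emph{monotone circuit} of size $s$ over $\{-L,\dots,L\}^I$ is a sequence of $s$ real-valued
functions on this set, called \emph{nodes}. Each node is a coordinate, a constant, or the
result of applying a non-decreasing function to at most two earlier nodes. The last node is
the output. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:circuit}
There is a constant $\gamma>0$, independent of $N$, with the following property. Suppose that
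for every $L\ge1$ some monotone circuit of size at most $s$ over $\{-L,\dots,L\}^I$ outputs
$1$ if $M(\vw)\ge0$, and $0$ otherwise. Then $s\ge2^{\gamma N}/(8N)$.
\end{lemma}

We express $M$ through independent sets, using the conflict graph of \cite{FGLSS}. Two items
\emph{conflict} if they give different values to some vertex. An item conflicts with the three
other items of its edge, and with two items of each of the four neighbouring edges. A
conflict-free set has at most $|E|$ items, and those of size $|E|$ are exactly the $S_\xi$.

Let $H$ be the graph that joins conflicting items, and has for each item $i$ an additional
vertex $i'$ adjacent only to $i$. Items have degree $12$ in $H$. Colouring the items greedily,
and then the additional vertices, gives a proper colouring $\chi$ of $H$ with the colours
$1,\dots,12$. The TBox $\Tmc_H$ consists of the crisp axioms
\[
A\sqsubseteq\exists R_j,\qquad \exists R_j^-\sqsubseteq C,\qquad
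C\sqsubseteq\exists R_j^-,\qquad C\sqsubseteq B_i\qquad(1\le j\le12,\ i\in I).
\]
The CQ $q_H(x)$ has a variable $y_u$ for each vertex $u$ of $H$. For each edge $\{u,v\}$ it has
one variable $y_{uv}=y_{vu}$ and two variables $z_{uv},z_{vu}$. Its atoms are
\begin{align*}
&R_j(x,x) &&\text{for }1\le j\le12,\\
&R_{\chi(u)}(x,y_u) &&\text{for each vertex $u$ of $H$},\\
&R_{\chi(v)}(z_{uv},y_u),\ R_{\chi(v)}(z_{uv},y_{uv})
  &&\text{for each ordered pair $(u,v)$ of adjacent vertices},\\
&B_i(y_{i'}) &&\text{for each item }i .
\end{align*}
The size of $(\Tmc_H,q_H)$ is $O(N)$.

\begin{example}\label{exa:goedel}
Under the G\"odel t-norm, the degree of $q_H(a)$ in $\Cmc$ is $\min_j R_j^\Dmc(a,a)$. It is
not larger, because the TBox has no role inclusions. It is attained by mapping all variables to
$a$, because the TBox entails $\exists R_1^-\sqsubseteq B_i$. Hence the first twelve atoms form
a rewriting, for every $N$ and $d$. The same holds under the classical semantics.
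\end{example}

Without idempotency, every use of a loop $R_j(a,a)$ lowers the degree, and the best match must
choose which variables to send into the anonymous part. Let $h$ be as in Lemma~\ref{lem:h}.
Choose $\rho>0$ such that $q_H$ has at most $1/\rho$ atoms, let $\kappa$ be the number of its
role atoms, and put
\[
c_0=\rho\,\big(\kappa-4|I|-33|E|+\tfrac12\big),\qquad d_H=h(c_0).
\]
For $L\ge1$ and $\vw\in\{-L,\dots,L\}^I$, let
$b_i=\frac{\rho}{2|E|}\,(1-w_i/L)\in[0,\rho/|E|]$ and
\[
\Amc_{L,\vw}=\{A(a)\}\cup\{\ax{R_j(a,a)}{h(\rho)}\mid1\le j\le12\}\cup
\{\ax{B_i(a)}{h(b_i)}\mid i\in I\}.
\]
Note that $d_H$ does not depend on $L$.

\begin{lemma}\label{lem:encode}
The ontology $(\Tmc_H,\Amc_{L,\vw})$ is consistent, and $a$ is a certain answer to
$q_H(x)\ge d_H$ over it iff $M(\vw)\ge0$.
\end{lemma}
\begin{proof}
Extend $\Dmc$ by the elements $o_j=aR_j$ and $o_{j,k}=aR_jR_k^-$ for $j\ne k$. Give degree
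$h(\rho)$ to $C(a)$, and degree $1$ to
\[
R_j(a,o_j),\qquad R_k(o_{j,k},o_j),\qquad C(o_j),\qquad B_i(o_j).
\]
All other new facts have degree $0$. Since $h(b_i)\ge h(\rho)$, this is a model. Its degrees do
not exceed those of $\Cmc$, so it provides the certain answers.

Consider a match for $a$ in which all atoms have positive degree. Each $y_u$ is mapped to $a$
or to $o_{\chi(u)}$. Let $X$ be the set of vertices $u$ of the second kind, and let $u,v$ be
adjacent, so that $\chi(u)\ne\chi(v)$.
\begin{itemize}
\item If $u\in X$, then $z_{uv}$ must be mapped to $o_{\chi(u),\chi(v)}$, and hence $y_{uv}$ to
$o_{\chi(u)}$.
\item If $u\notin X$, then $z_{uv}$ must be mapped to $a$, and hence $y_{uv}$ to $a$ or to
$o_{\chi(v)}$.
\end{itemize}
We apply this to both $(u,v)$ and $(v,u)$. The two vertices cannot both be in $X$. If neither
is, then $y_{uv}$ is mapped to $a$, and all four atoms of the edge use a loop at $a$. If
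exactly one is in $X$, then one of the four atoms uses a loop, and the other three have degree
$1$. Thus $X$ is independent. Conversely, these rules define such a match for every independent
set $X$.

The atom $R_{\chi(u)}(x,y_u)$ uses a loop iff $u\notin X$. So the degree of the match is the
image under $h$ of its \emph{cost}
\[
\rho\Big(\kappa-\sum_{u\in X}(1+3\deg u)\Big)+\sum_{i'\notin X}b_i ,
\]
which is at most $1$ by the choice of $\rho$. For a fixed conflict-free set $S=X\cap I$, the
cost is smallest when $X$ contains $i'$ for all $i\notin S$. Items contribute $37$ to the first
sum and additional vertices contribute $4$, so this smallest cost is
\[
\rho\,(\kappa-4|I|-33|S|)+\sum_{i\in S}b_i .
\]
The last sum lies in $[0,\rho]$. Hence an optimal $S$ has $|E|$ elements, and is one of the
sets $S_\xi$. The optimal cost is therefore $c_0-\frac{\rho}{2|E|L}M(\vw)$. The claim follows
since $h$ is strictly decreasing.
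\end{proof}

As in the classical lower bounds \cite{KKPZ12}, a rewriting turns into a circuit when the
ABox has only one individual.

\begin{theorem}\label{thm:degree}
For every continuous t-norm other than the G\"odel t-norm, the worst-case size of monotone
rewritings of degree queries is $2^{\Theta(n)}$. The lower bound holds for crisp, positive
TBoxes without role inclusions, and for queries that have a rewriting with twelve atoms under
the G\"odel t-norm.
\end{theorem}
\begin{proof}
Take a monotone rewriting of $q_H(x)\ge d_H$ w.r.t.\ $\Tmc_H$ of size $s$, and evaluate it
over $\Amc_{L,\vw}$. Every variable takes the value $a$. Hence the quantifiers can be dropped,
equalities and inequalities are constants, and each defined predicate has a single value. The
atom $B_i(a)$ is a non-decreasing function of $w_i$, and the other atoms over the ABox are
constants. We add a last node that tests whether the output is at least $d_H$. For every $L$,
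this gives a monotone circuit of size at most $s+2|I|+1$, which decides $M(\vw)\ge0$ by
Lemma~\ref{lem:encode}. Lemma~\ref{lem:circuit} yields $s\ge2^{\Omega(N)}$. The remaining
claims are Proposition~\ref{prop:exp} and Example~\ref{exa:goedel}.
\end{proof}

The proof needs degrees of unbounded precision, but they can be rational. Indeed, $\rho$ can be
chosen so that $d_H$ is rational. For a fixed $L$, the ABoxes use finitely many degrees. If we
round these up to sufficiently close rationals, preserving their order, then the finite
interpretation in Lemma~\ref{lem:encode} is still a model, and by continuity no answer changes.

The lower bound also holds for recursive Datalog programs without individual names whose rule
bodies combine atoms and numbers through t-norms, in the style of \cite{LSWG24}. A t-norm never
exceeds its arguments, so a derivation that repeats an atom along a branch can be shortened
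without lowering its degree. Over one individual, a program of size $s$ thus reaches its least
model in $s$ rounds, and unfolds into a monotone circuit of size $O(s^2)$.

\section{Conclusions}

We have studied how far the rewriting approach of \cite{PP} can be improved in terms of size,
for consistent ontologies and witnessed models. Threshold queries can always be reduced to
classical query answering over cuts of the data. The reduction is polynomial for the G\"odel
t-norm. For every other continuous t-norm its optimal size is $n^{\Theta(\sqrt n)}$, and no
other language over the cuts is more succinct in the worst case. For degree queries under these
t-norms, monotone rewritings have worst-case size $2^{\Theta(n)}$, even when the TBox is crisp
and has no role inclusions.

The two bounds also indicate what a polynomial rewriting would have to use. For threshold
queries, it must do more with the degrees than compare them with constants. For degree queries,
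it must leave the class of monotone programs. Theorem~\ref{thm:degree} does not cover auxiliary
individuals, non-monotone connectives like the residuum, or recursion through arbitrary
connectives. It also leaves open the optimal size when the degrees in the data have a fixed
number of digits.

\appendix

\section{A Lower Bound for Monotone Circuits}\label{app}

In this appendix we prove Lemma~\ref{lem:circuit}. We compare an accepted and a rejected input
node by node, as in \cite{KW90}, and count the assignments handled by a balanced node, as in
the lower bounds for $\max$ and $+$ \cite{JS82,Juk15}. The latter arguments use the polynomial
computed at a node, and an arbitrary monotone function has no such polynomial. We replace it by
the set of perturbations that the node detects, at a suitably chosen point and scale.

We first record the property of the graph that we need. A \emph{boundary vertex} of
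$F\subseteq E$ is incident with an edge in $F$ and with an edge outside $F$. Let
$\gamma=\min\{1/6,\eta/18\}$.

\begin{lemma}\label{lem:boundary}
If $|E|/3\le|F|\le2|E|/3$, then $F$ has at least $\gamma N$ boundary vertices.
\end{lemma}
\begin{proof}
Let $V_1$ and $V_0$ be the sets of vertices with all and with none of their edges in $F$,
respectively. Since $3|V_1|\le2|F|\le2N$, we have $|V_1|\le2N/3$, and likewise
$|V_0|\le2N/3$. If there are fewer than $N/6$ boundary vertices, then both sets have at least
$N/6$ elements. At least $\eta N/6$ edges leave the smaller one. They all end in boundary
vertices, of which there are thus at least $\eta N/18$.
\end{proof}

The perturbations are given by the following sets of items, which we call \emph{tests} and
identify with their characteristic vectors:
\begin{align*}
D_e&=\{(e,\beta)\mid\beta\text{ arbitrary}\} &&\text{for }e\in E,\\
D_{v,e,f}&=\{(e,\beta)\mid\beta(v)=1\}\cup\{(f,\beta)\mid\beta(v)=0\}
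&&\text{for distinct edges $e,f$ at $v$}.
\end{align*}
There are $K=3N/2+6N<8N$ tests. Every test meets every $S_\xi$ in exactly one item. For
$D_{v,e,f}$, this is the same item as for $D_e$ if $\xi(v)=1$, and the same as for $D_f$
if $\xi(v)=0$.

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
We start by choosing $L$. Let $Z=s\,2^NK$ and $J=2ZK^2+1$. The \emph{scales} are the $J$
numbers $1,2,4,\dots,2^{J-1}$. For an integer $t\ge0$, let
\[
U_t=\Big\{p\in\{-t,\dots,t\}^I\ \Big|\ \sum_{i\in S_\xi}p_i=0\text{ for all }\xi\Big\}.
\]
These sets contain the zero vector, and their size is bounded by a polynomial in $t$. Hence
there is a $t$ with $|U_{t+2^J}|\le2|U_t|$. Put $L=t+2^{J+1}$, and take a circuit of size at most
$s$ for this $L$. Every node is a non-decreasing function of the input, and all the vectors
used below lie in $\{-L,\dots,L\}^I$. For a vector $p$, let $p^\xi$ agree with $p$ on $S_\xi$
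and have the value $-L$ elsewhere.

Next we choose a point and a scale. For $p\in U_{t+2^J}$ and a scale $\lambda$, call
$(p,\lambda)$ \emph{unstable} if there are a node $g$, an assignment $\xi$, and a test $D$ with
\begin{equation}\label{eq:unstable}
g(p-2\lambda D)<g(p^\xi)\le g(p-\lambda D).
\end{equation}
The value $g(p-\lambda D)$ does not increase with $\lambda$. For fixed $p,g,\xi,D$, condition
\eqref{eq:unstable} therefore holds for at most one scale. So there are at most $2Z|U_t|$
unstable pairs.

If $p\in U_t$, $\lambda$ is a scale, and $D,D'$ are tests, then $p+\lambda(D-D')$ belongs to
$U_{t+2^J}$. A given unstable pair equals $(p+\lambda(D-D'),\lambda)$, for some $D,D'$, for at
most $K^2$ of the $J|U_t|$ pairs $(p,\lambda)$. Since $J>2ZK^2$, we can fix $p\in U_t$ and a
scale $\lambda$ such that none of the pairs $(p+\lambda(D-D'),\lambda)$ is unstable.

We say that a node $g$ \emph{detects} the test $D$ under $\xi$ if $g(p-\lambda D)<g(p^\xi)$.
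We claim that this depends on $D$ only through the item in which $D$ meets $S_\xi$. Suppose
that $D\cap S_\xi=D'\cap S_\xi$ and that $g$ detects $D$. Let $p'=p+\lambda(D-D')$. Then $p'$
and $p$ agree on $S_\xi$, and so
\[
g(p'-2\lambda D)=g(p-\lambda D-\lambda D')\le g(p-\lambda D)<g(p^\xi)=g((p')^\xi).
\]
As $(p',\lambda)$ is not unstable, it follows that $g(p'-\lambda D)<g((p')^\xi)$. Since
$p'-\lambda D=p-\lambda D'$, this says that $g$ detects $D'$, which proves the claim.

Now let $F_g(\xi)$ be the set of edges $e$ such that $g$ detects $D_e$ under $\xi$. These sets
have three properties.
\begin{itemize}
\item For the output node, $F_g(\xi)=E$, because $M(p^\xi)\ge0$ and
$M(p-\lambda D_e)=-\lambda$.
\item A constant detects nothing, and the coordinate $i$ detects $D$ only if
$i\in D\cap S_\xi$. For these nodes, $|F_g(\xi)|\le1$.
\item If $g$ is a non-decreasing function of $g_1$ and $g_2$, then
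$F_g(\xi)\subseteq F_{g_1}(\xi)\cup F_{g_2}(\xi)$.
\end{itemize}
Thus there is a first node $g$ with $|F_g(\xi)|>|E|/3$, and it satisfies
$|F_g(\xi)|\le2|E|/3$. The \emph{label} of $\xi$ consists of this node and the set of all tests
that it detects under $\xi$.

For a fixed $g$, the $K$ numbers $g(p-\lambda D)$ do not depend on $\xi$. The detected tests
are determined by the position of $g(p^\xi)$ among these numbers. Hence there are at most
$s(K+1)\le8Ns$ labels.

Finally, the label determines $F=F_g(\xi)$. Let $v$ be a boundary vertex of $F$, with incident
edges $e\in F$ and $f\notin F$. By the claim, $g$ detects $D_{v,e,f}$ iff $\xi(v)=1$. By
Lemma~\ref{lem:boundary}, the label thus fixes $\xi$ on at least $\gamma N$ vertices, and is
shared by at most $2^{N-\gamma N}$ assignments. All $2^N$ assignments have a label, so
$8Ns\ge2^{\gamma N}$.
\end{proof}

\end{document}
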